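# UNIQUENESS OF NONDEGENERATE SEMIDEFINITE CONSTRAINTS AND THE CORNERS OF THE SEMIDEFINITE CONE

Claude

*Autonomous unpublished manuscript*

□ *Two nondegenerate operator inequalities of class $C^1$ on real Hilbert spaces that have the same solution set are shown to be locally congruent on that set, through a continuous factor, once identity blocks are added. No range is assumed to be closed. We deduce that every $C^1$-diffeomorphism of the positive semidefinite cone is a continuously varying congruence. On a separable infinite dimensional space, we classify the points of this cone up to local diffeomorphisms.*

**Keywords** Congruence; Constraint nondegeneracy; Manifold with corners; Multiplier; Schur complement; Semidefinite programming.

**Mathematics Subject Classification** 90C22; 90C48; 47B65; 58C25.

## 1. INTRODUCTION

Penot [10] bases his treatment of second-order optimality conditions on a geometric property of the cone $\mathcal S_+$ of positive semidefinite operators on a Hilbert space. Around an operator with closed range, the Schur complement is a chart turning $\mathcal S_+$ into a manifold with corners. The matrix case is the cone reduction of Bonnans and Shapiro [1]. One may ask which other changes of variables this geometry admits, and which of its corners are alike, in particular when ranges are not closed. We answer both questions here.

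There are two evident ways of modifying a constraint $g(x)\succeq0$ without changing its solution set $F$. One is a congruence depending on $x$. The other is the addition or removal of an identity block. A Schur complement combines the two. Our main result, Theorem 11, says that locally on $F$ these are the only ways, for nondegenerate constraints of class $C^1$. If $g$ and $h$ are two such descriptions of $F$, then
$$I\oplus g(x)=G(x)^*\,(I\oplus h(x))\,G(x)$$
for $x\in F$ near the reference point, with $G$ norm continuous and invertible. For scalar constraints this is Hadamard's lemma on the quotient of two defining functions.

Three consequences are drawn. First, the multipliers of the two descriptions correspond to each other by a congruence. Second, on a separable infinite dimensional space, the corner of $\mathcal S_+$ at $M$ determines $M$ up to congruence, except for a finite identity block when $M$ is compact and nonzero (Theorem 14). Thus the shape of the cone near $M$ records the order of decay of the eigenvalues of $M$, which the tangent cone does not. Third, a $C^1$-diffeomorphism between neighborhoods of $\mathcal S_+$ mapping $\mathcal S_+$ onto itself has the form $M\mapsto G(M)^*MG(M)$ on $\mathcal S_+$, with $G$ continuous (Theorem 15).

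The closest results known to us need stronger assumptions. The linear automorphisms of $\mathcal S_+$ are classical [7, 12], and Hildebrand [6] proves that rank one generated linear representations of a spectrahedral cone are unique. Mori and Šemrl [9] treat nonlinear maps, but require them to preserve the order between any two operators. Since $\mathcal S_+(\mathbb R^n)$ is the orbit space of the orthogonal group acting on square matrices, its isotopies fall under Schwarz's lifting theorem [13], which concerns the finite dimensional $C^\infty$ setting. Congruence classes of operators with nonclosed range are studied in [2, 4], and the spectral invariant met in section 5 is akin to those of [4, 5]. To our knowledge, it has not been related before to the differentiable structure of the cone.

Section 2 contains a quantitative criterion for congruence. In section 3 we match the kernels of two descriptions of a set and derive an estimate for arbitrary vectors. The uniqueness theorem is proved in section 4 and applied to the cone itself in section 5.

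## 2. A CRITERION FOR CONGRUENCE

All spaces are real, and spaces of operators carry the operator norm. For a Hilbert space $Z$, let $\mathcal S=\mathcal S(Z)$ be the space of bounded symmetric operators and $\mathcal S_+=\mathcal S_+(Z)$ its positive cone. Operators $M\in\mathcal S(Z)$ and $N\in\mathcal S(Z')$ are *congruent* if $M=G^*NG$ for some isomorphism $G:Z\to Z'$. The *rank* of $M$ is the Hilbert dimension of $(\ker M)^\perp$.

We write $zw^*$ for the operator $u\mapsto(w\mid u)z$, and $\omega_z\in\mathcal S^*$ for the functional $V\mapsto(Vz\mid z)$. One has $(\omega_z-\omega_w)(V)=(V(z-w)\mid z+w)$, and any two unit vectors are exchanged by a symmetric isometry. Hence
$$\|\omega_z-\omega_w\|=\|z-w\|\,\|z+w\|.\tag{1}$$

Given $M,N\in\mathcal S_+(Z)$ and $V\in L(Z,Z)$, let $p_{M,N}(V)\in[0,+\infty]$ be the infimum of the numbers $s\ge0$ such that
$$|(Vz\mid w)|\le s\,(\|Mz\|\,\|w\|+\|z\|\,\|Nw\|)\qquad\forall z,w\in Z.\tag{2}$$
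The proof of the next lemma borrows the simultaneous decomposition argument of Pisier and Shlyakhtenko [11, Proposition 1.7].

**Lemma 1.** *For $s>0$, one has $p_{M,N}(V)\le s$ if, and only if, $V=BM+NA$ for some $A,B\in L(Z,Z)$ with $\|A\|,\|B\|\le s$.*

*Proof.* Sufficiency is clear. For necessity we take $s=1$. The set of operators $BM+NA$ with $\|A\|,\|B\|\le1$ is convex and compact for the weak operator topology. By separation, it is enough to show that
$$\operatorname{tr}(VS)\le\|MS\|_1+\|SN\|_1$$
for every $S$ of finite rank $r$. Here $\|\cdot\|_1$ is the trace norm, and $\|\cdot\|_2$ will be the Hilbert–Schmidt norm. Relation (2) persists when $\varepsilon I$ is added to $M$ and $N$, so we may suppose they are invertible.

Singular value decompositions of $MS$ and $SN$ give factorizations $S=PQ^*=P'Q'^*$, with injective $P,Q,P',Q'\in L(\mathbb R^r,Z)$, such that
$$\|MP\|_2\|Q\|_2=\|MS\|_1,\qquad\|P'\|_2\|NQ'\|_2=\|SN\|_1.$$
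Then $P'=PK$ and $Q'=Q(K^{-1})^*$ for some invertible matrix $K$. Write $K=O_1DO_2$, with $O_1,O_2$ orthogonal and $D=\operatorname{diag}(d_i)$, $d_i>0$. Replacing $P,Q$ with $PO_1,QO_1$ and $P',Q'$ with $P'O_2^*,Q'O_2^*$, we may suppose $K=D$. If $z_i,w_i$ are the columns of $P,Q$, then
$$\begin{aligned}\operatorname{tr}(VS)=\sum_i(Vz_i\mid w_i)&\le\sum_i\|Mz_i\|\,\|w_i\|+\sum_i\|d_iz_i\|\,\|d_i^{-1}Nw_i\|\\&\le\|MP\|_2\|Q\|_2+\|P'\|_2\|NQ'\|_2.\qquad\square\end{aligned}$$

Near the identity, the quadratic equation defining congruence can be replaced with a linear one.

**Lemma 2.** *Let $M,N\in\mathcal S(Z)$ satisfy $NG=J^*M$, where $\|G-I\|\le1/3$ and $\|J-I\|\le1/3$. Then $H:=G(JG)^{-1/2}$, defined by the binomial series, is invertible, depends continuously on $(G,J)$ and satisfies $H^*NH=M$.*

*Proof.* For $K:=JG$ one has $\|K-I\|\le7/9$. The operator $G^*NG=K^*M$ is symmetric, so that $K^*M=MK$. Hence $L:=K^{-1/2}$ satisfies $L^*M=ML$, and $H^*NH=L^*MKL=MLKL=M$. □

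Continuous solutions will be obtained by the iteration used in Michael's selection theorem [8].

**Lemma 3.** *Let $F$ be a metric space and $E$ a Banach space. Let $r:F\times E\to\mathbb R_+$ be upper semicontinuous in its first variable, and convex and continuous in its second one. Suppose that for all $x$, $\pi$, $s$,*
$$r(x,\pi)<s\ \Longrightarrow\ \inf\{r(x,\pi'):\|\pi'-\pi\|\le3s\}=0.\tag{3}$$
*If $\pi_0\in E$ satisfies $r(x,\pi_0)<s_0$ for all $x\in F$, then there is a continuous map $\pi:F\to E$ with $r(x,\pi(x))=0$ and $\|\pi(x)-\pi_0\|\le8s_0$ for all $x\in F$.*

*Proof.* Let $s_n:=2^{-n}s_0$, and suppose $\pi_n:F\to E$ is continuous with $r(x,\pi_n(x))<s_n$ on $F$. For each $x$, pick $\pi^x$ with $r(x,\pi^x)<s_{n+1}$ and $\|\pi^x-\pi_n(x)\|<4s_n$. For fixed $\pi^x$, both inequalities persist on a neighborhood of $x$. A locally finite partition of unity then yields a continuous $\pi_{n+1}$ with $r(x,\pi_{n+1}(x))<s_{n+1}$ and $\|\pi_{n+1}(x)-\pi_n(x)\|<4s_n$ on $F$. The uniform limit of $(\pi_n)$ is the required map. □

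## 3. KERNELS OF TWO DESCRIPTIONS OF A FEASIBLE SET

In this section $U$ is an open subset of a Banach space $X$, and $g:U\to\mathcal S(Z)$, $h:U\to\mathcal S(Z')$ are of class $C^1$. We assume that
$$F:=g^{-1}(\mathcal S_+(Z))=h^{-1}(\mathcal S_+(Z'))$$
and that $g'(a)$ and $h'(a)$ are onto at some $a\in F$.

By the open mapping theorem and the Lyusternik–Graves theorem [3], after shrinking $U$, there is some $\kappa\ge1$ with the following two properties, for $f\in\{g,h\}$ and $x\in U$. For every continuous linear functional $y$,
$$\kappa^{-1}\|y\|\le\|y\circ f'(x)\|\le\kappa\|y\|.\tag{4}$$
For every $(x',M)$ close enough to $(x,f(x))$,
$$\exists u\in U:\quad f(u)=M,\quad\|u-x'\|\le\kappa\|M-f(x')\|.\tag{5}$$

We record two consequences of (5), valid for $h$ as well as for $g$.

**(A)** *If $(x_n)\to x$ in $F$ and $z_n$ are unit vectors with $g(x_n)z_n\to0$, then for $n$ large there is $u_n\in F$ with $g(u_n)z_n=0$ and $\|u_n-x_n\|\le2\kappa\|g(x_n)z_n\|$.*

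Indeed, for $M\succeq0$ and $\|z\|=1$, the operator $(I-zz^*)M(I-zz^*)$ is positive semidefinite, annihilates $z$ and lies within $2\|Mz\|$ of $M$.

**(B)** *For $x\in F$ and $\theta>0$ small, there is $b_\theta\in F$ with $g(b_\theta)=(g(x)-\theta I)_+$ and $\|b_\theta-x\|\le\kappa\theta$. The orthogonal projector $P_\theta$ onto $\ker g(b_\theta)$ satisfies $\|z-P_\theta z\|\le\theta^{-1}\|g(x)z\|$ for all $z\in Z$.*

Here $P_\theta$ is the spectral projector of $g(x)$ for $[0,\theta]$.

For $M\in\mathcal S_+$, we denote by $\Lambda(M)$ the set of $y\in\mathcal S^*$ that are nonnegative on $\mathcal S_+$ and vanish at $M$. It is the dual cone of the tangent cone $T(\mathcal S_+,M)$. Its elements need not be represented by trace class operators, and the next proof must take that into account.

**Proposition 4.** *For each $x\in F$ there is an isomorphism $\Gamma_x:\ker g(x)\to\ker h(x)$, unique up to sign, such that*
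$$\big((h'(x)v)\Gamma_xz\mid\Gamma_x\xi\big)=\big((g'(x)v)z\mid\xi\big)\qquad\forall v\in X,\ \ z,\xi\in\ker g(x).\tag{6}$$
*Moreover, $\|\Gamma_x\|\le\kappa$ and $\|\Gamma_x^{-1}\|\le\kappa$.*

*Proof.* By (5), $T(F,x)=g'(x)^{-1}(T(\mathcal S_+,g(x)))$, and likewise for $h$. The derivatives being onto, passing to dual cones gives
$$\Lambda(g(x))\circ g'(x)=\Lambda(h(x))\circ h'(x)\qquad\forall x\in F.\tag{7}$$

We first observe that if $\Lambda(N)$ is a half-line, then it is generated by $\omega_w$ for some $w\in\ker N$. It suffices to see that $\ker N\neq\{0\}$. Since $\Lambda(N)\ne\{0\}$, $N$ is not invertible. If $N$ were injective, there would be an orthonormal sequence $(w_n)$ with $Nw_n\to0$. Weak* cluster points of $(\omega_{w_{2n}})$ and $(\omega_{w_{2n+1}})$ would belong to $\Lambda(N)$, take the value $1$ at $I$, and differ at the projector onto the closed span of the $w_{2n}$. That is impossible.

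Now let $z\in\ker g(x)$ be a unit vector. By (5), there are points $x_t\in F$ tending to $x$ as $t\to0_+$ with $g(x_t)=g(x)+t(I-zz^*)$. Any element of $\Lambda(g(x_t))$ vanishes at $I-zz^*$. It therefore vanishes at every $V$ with $(Vz\mid z)=0$, since for each $\varepsilon>0$ there is $c_\varepsilon$ with $\pm V\preceq\varepsilon zz^*+c_\varepsilon(I-zz^*)$. Thus $\Lambda(g(x_t))=\mathbb R_+\omega_z$. By (7) and the preceding observation,
$$\omega_z\circ g'(x_t)=\omega_{w_t}\circ h'(x_t)$$
for some $w_t\in Z'$.

Let $y\in\Lambda(h(x))$ satisfy $y\circ h'(x)=\omega_z\circ g'(x)$. Then $(\omega_{w_t}-y)\circ h'(x_t)\to0$, so $\omega_{w_t}\to y$ in norm by (4). The set $\{\omega_w:w\in Z'\}$ is closed by (1). Hence $y=\omega_w$ for some $w$, which lies in $\ker h(x)$.

The same holds with $g$ and $h$ interchanged. Identifying $\omega_z$ with $zz^*$, we see that the relation $\Psi(y)\circ h'(x)=y\circ g'(x)$ defines a linear bijection $\Psi$ between the finite rank symmetric operators on $\ker g(x)$ and those on $\ker h(x)$. It maps the set of operators $zz^*$ onto the set of operators $ww^*$.

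Such a map is classically a congruence; we include the argument. Leaving aside the case of trivial kernels, fix $e\ne0$ and $e'$ with $\Psi(ee^*)=e'e'^*$. If $z$ is independent of $e$, then $\Psi(zz^*)=ww^*$ with $w$ independent of $e'$. The two positive operators $\Psi((e\pm z)(e\pm z)^*)$ have sum $2(e'e'^*+ww^*)$, so their ranges lie in the span of $e'$ and $w$. Therefore
$$\Psi(ez^*+ze^*)=\alpha e'e'^*+\beta(e'w^*+we'^*)+\gamma ww^*$$
for some scalars $\alpha,\beta,\gamma$. As $\Psi((te+z)(te+z)^*)$ has rank one, $(t^2+\alpha t)(1+\gamma t)=\beta^2t^2$ for all $t$. Hence $\alpha=\gamma=0$ and $\beta=\pm1$. Setting $\Gamma_xz:=\beta w$, and $\Gamma_x(te):=te'$, we get for every $z\in\ker g(x)$
$$\Psi(ez^*+ze^*)=e'(\Gamma_xz)^*+(\Gamma_xz)e'^*,\qquad\Psi(zz^*)=(\Gamma_xz)(\Gamma_xz)^*.$$
The first relation shows that $\Gamma_x$ is linear. The second one shows that it is bijective and gives (6) by polarization. The bounds follow from (4). Another solution agrees with $\pm\Gamma_x$ at each point, and the sign is constant because a vector space is not the union of two proper subspaces. □

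Although the kernels jump as the point moves, a single operator approximates all the nearby isomorphisms.

**Lemma 5.** *Let $x\in F$ and $\varepsilon>0$. For every sufficiently small $\theta>0$, there is a neighborhood of $x$ in $F$ such that, for all $u$ in it and all unit vectors $z\in\ker g(u)$,*
$$\|z-P_\theta z\|\le\varepsilon,\qquad\min_\pm\|\Gamma_uz\pm\Gamma_{b_\theta}P_\theta z\|\le\varepsilon.$$

*Proof.* Write $b=b_\theta$ and $P=P_\theta$. By (B), $\|z-Pz\|\le\theta^{-1}\|g(x)-g(u)\|$. By (6),
$$\begin{aligned}(\omega_{\Gamma_uz}-\omega_{\Gamma_bPz})\circ h'(b)={}&\omega_{\Gamma_uz}\circ(h'(b)-h'(u))+\omega_z\circ(g'(u)-g'(b))\\&+(\omega_z-\omega_{Pz})\circ g'(b).\end{aligned}$$
The right-hand side is as small as we wish, uniformly in $z$, if we first take $\theta$ small and then $u$ close to $x$. We conclude with (1) and (4), since the larger of the two norms $\|\Gamma_uz\pm\Gamma_bPz\|$ is at least $\|\Gamma_uz\|\ge\kappa^{-1}$. □

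**Lemma 6.** *Suppose $g(x)$ and $h(x)$ have the same rank for all $x\in F$, and let $\delta\in(0,1/2]$. After replacing $h$ with $G_0^*hG_0$ for some isomorphism $G_0:Z\to Z'$, shrinking $U$ around $a$ and choosing signs, one has*
$$\|\Gamma_uz-z\|\le\delta\|z\|,\qquad\|\Gamma_u^{-1}w-w\|\le\delta\|w\|\tag{8}$$
*for all $u\in F$, $z\in\ker g(u)$, $w\in\ker h(u)$. Relations (4) and (5) then hold with $\kappa^3$ in place of $\kappa$, whatever $\delta$ is.*

*Proof.* Apply Lemma 5 at $a$ with $(\kappa+1)\varepsilon=\delta/2$, and set $b=b_\theta$. Extend $\Gamma_b$ to an isomorphism $G_0$ by means of an isometry of $(\ker g(b))^\perp$ onto $(\ker h(b))^\perp$. Then $\|G_0^{\pm1}\|\le\kappa$, which proves the last assertion.

The replacement changes $\Gamma_u$ into $G_0^{-1}\Gamma_u$. For $u$ near $a$ and $z$ a unit vector of $\ker g(u)$, one has $\min_\pm\|G_0^{-1}\Gamma_uz\pm z\|\le\delta/2$. The two signs define disjoint closed subsets of the projective space of $\ker g(u)$, which is connected. So one sign suits all $z$, and (8) follows. □

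In the rest of this section we suppose that $Z'=Z$ and that (8) holds, and we call the new constant $\kappa$ again. In particular, $\|\Gamma_u^{\pm1}\|\le2$. We endow $E:=L(Z,Z)^2$ with the maximum norm. For $(G,J)\in E$ we set
$$\begin{aligned}d_u(G,J)&:=\max\big(\|G|_{\ker g(u)}-\Gamma_u\|,\ \|J|_{\ker h(u)}-\Gamma_u^{-1}\|\big),\\q_x(G,J)&:=\inf_{\rho>0}\ \sup\{d_u(G,J):u\in F,\ \|u-x\|<\rho\}.\end{aligned}$$
The function $q$ is upper semicontinuous in $x$, and convex and $1$-Lipschitzian in $(G,J)$. Also $q_x(I,I)\le\delta$.

**Lemma 7.** *If $q_x(G,J)<s$, then the infimum of $q_x$ over the closed ball with center $(G,J)$ and radius $s$ is $0$.*

*Proof.* Given $\varepsilon\in(0,1/2)$, take $\theta$ as in Lemma 5 and so small that $b:=b_\theta$ satisfies $d_b(G,J)<s$. Let $P,Q$ be the orthogonal projectors onto $\ker g(b)$, $\ker h(b)$. The pair
$$G_1:=\Gamma_bP+G(I-P),\qquad J_1:=\Gamma_b^{-1}Q+J(I-Q)$$
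is within $s$ of $(G,J)$.

Let $u$ be near $x$ and let $z\in\ker g(u)$ be a unit vector. By (8), $\|\Gamma_uz+\Gamma_bPz\|\ge2-2\delta-\varepsilon>\varepsilon$, so Lemma 5 gives $\|\Gamma_uz-\Gamma_bPz\|\le\varepsilon$. Since $J_1\Gamma_bPz=Pz$, we obtain
$$\|G_1z-\Gamma_uz\|\le(1+\|G\|)\varepsilon,\qquad\|J_1\Gamma_uz-z\|\le(1+\|J\|+s)\varepsilon.$$
As $\|\Gamma_uz\|\ge1/2$ and $\varepsilon$ is arbitrary, the result follows. □

The decisive step is to pass from the kernels to arbitrary vectors.

**Proposition 8.** *Let $c:=50\kappa^2$. If $x\in F$ and $q_x(G,J)<\varepsilon$, there is $C>0$ such that, for all $u\in F$ near $x$ and all $z,w\in Z$, the operators $M=g(u)$, $N=h(u)$ satisfy*
$$|((NG-J^*M)z\mid w)|\le c\varepsilon\,(\|Mz\|\,\|w\|+\|z\|\,\|Nw\|)+C\,\|Mz\|\,\|Nw\|.\tag{9}$$

*Proof.* Otherwise there are $(x_n)\to x$ in $F$ and unit vectors $z_n,w_n$ violating (9) with $C=n$. Set
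$$\mu_n:=\|g(x_n)z_n\|,\qquad\nu_n:=\|h(x_n)w_n\|.$$
The left-hand side of (9) being bounded, $\mu_n\nu_n\to0$. The roles of $(g,G,\Gamma)$ and $(h,J,\Gamma^{-1})$ are symmetric, so, taking a subsequence, we may suppose $\mu_n\to0$. In what follows $n$ is large.

Take $u_n$ as in (A) and set
$$v_n:=x_n-u_n,\quad\zeta_n:=\Gamma_{u_n}z_n,\quad D_n:=g(x_n)-g(u_n),\quad D_n':=h(x_n)-h(u_n).$$
Then $\|v_n\|\le2\kappa\mu_n$, $\|Gz_n-\zeta_n\|\le\varepsilon$, and $\|D_n\|,\|D'_n\|\le\kappa\|v_n\|$. Since $g(u_n)z_n=0$ and $h(u_n)\zeta_n=0$, the scalar product in (9) equals $(Gz_n-\zeta_n\mid h(x_n)w_n)+\Delta_n$, where
$$\Delta_n:=(D_n'\zeta_n\mid w_n)-(D_nz_n\mid Jw_n).$$
The first summand is at most $\varepsilon\nu_n$ in absolute value. Hence
$$|\Delta_n|>(c\varepsilon+n\nu_n)\mu_n.\tag{10}$$
As $|\Delta_n|$ is bounded by a fixed multiple of $\mu_n$, we get $\mu_n>0$ and $\nu_n\to0$.

Applying (A) to $h$, we find $(u_n')\to x$ in $F$ with $h(u'_n)w_n=0$. The vectors $\xi_n:=\Gamma_{u_n'}^{-1}w_n$ satisfy
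$$\|\xi_n\|\le2,\qquad\|Jw_n-\xi_n\|\le\varepsilon,\qquad\|G\xi_n-w_n\|\le2\varepsilon.$$
Fix $b=b_\theta$ and $P=P_\theta$ as in (B), with $\theta$ so small that $d_b(G,J)$, $\|g'(b)-g'(x)\|$ and $\|h'(b)-h'(x)\|$ are less than $\varepsilon$. Both $g(x)z_n$ and $g(x)\xi_n$ tend to $0$, hence so do $z_n-Pz_n$ and $\xi_n-P\xi_n$. It follows that
$$\|\zeta_n-\Gamma_bPz_n\|\le2\varepsilon+o(1),\qquad\|w_n-\Gamma_bP\xi_n\|\le4\varepsilon+o(1),$$
$$\|Jw_n-P\xi_n\|\le\varepsilon+o(1).$$
By the mean value theorem, $\|D_n-g'(b)v_n\|$ and $\|D'_n-h'(b)v_n\|$ are at most $\varepsilon\|v_n\|$. Therefore
$$\begin{aligned}\big|(D_n'\zeta_n\mid w_n)-\big((h'(b)v_n)\Gamma_bPz_n\mid\Gamma_bP\xi_n\big)\big|&\le(10\kappa\varepsilon+8\varepsilon+o(1))\|v_n\|,\\\big|(D_nz_n\mid Jw_n)-\big((g'(b)v_n)Pz_n\mid P\xi_n\big)\big|&\le(\kappa\varepsilon+2\varepsilon+o(1))\|v_n\|.\end{aligned}$$
The two subtracted terms are equal by (6). Thus $|\Delta_n|\le(42\kappa^2\varepsilon+o(1))\mu_n$, in contradiction with (10). □

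## 4. UNIQUENESS OF NONDEGENERATE CONSTRAINTS

We start with a case in which no identity block is needed.

**Proposition 9.** *Let $g$, $h$, $F$, $a$ be as at the beginning of section 3. Suppose $g(x)$ and $h(x)$ have the same rank for all $x\in F$. Then there is a continuous map $H$, from a neighborhood of $a$ in $F$ into the set of isomorphisms of $Z$ onto $Z'$, such that $g(x)=H(x)^*h(x)H(x)$.*

*Proof.* We apply Lemma 6. Since the resulting constant $c$ does not depend on $\delta$, we may choose $\delta$ with $4c\delta<1/24$.

*Step 1: a preliminary congruence.* For $t>0$ and $M\succeq0$, let $\tau_t(M):=tM(I+tM)^{-1}$. This is a positive contraction with the same kernel as $M$. It is congruent to $M$ through the factor $t^{1/2}(I+tM)^{-1/2}$, which is continuous in $M$.

Set $M_u:=\tau_t(g(u))$ and $N_u:=\tau_t(h(u))$. Then $tg(u)(I-M_u)=M_u$ and $th(u)(I-N_u)=N_u$, whence
$$N_uG-J^*M_u=t(I-N_u)\big(h(u)G-J^*g(u)\big)(I-M_u)+N_u(G-J^*)M_u.$$
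Thus Proposition 8 remains valid for $M=M_u$, $N=N_u$, with $C/t+\|G-J^*\|$ in place of $C$.

For $\pi=(G,J)\in E$, define
$$p_u(\pi):=p_{M_u,N_u}(N_uG-J^*M_u),\qquad r(u,\pi):=\max\big(p_u(\pi),\,2c\,q_u(\pi)\big).$$
Here $p_u$ is a seminorm with $p_u(\pi)\le\|\pi\|$, so $r(u,\cdot)$ is convex and continuous. Apply Proposition 8 at $a$ with $\pi_0:=(I,I)$ and $\varepsilon=2\delta$, and fix $t$ so that $C/t\le2c\delta$. As $\|N_a\|\le1$, we obtain
$$r(a,\pi_0)\le4c\delta<1/24.$$

*Step 2: $r(\cdot,\pi)$ is upper semicontinuous.* Let $r(x,\pi)<2c\varepsilon$, and let $C$ be a constant for which (9) holds with $M_u,N_u$ for $u$ near $x$. Put $V_u:=N_uG-J^*M_u$ and consider unit vectors $z,w$. If $\|M_uz\|\le c\varepsilon/C$, then (9) gives
$$|(V_uz\mid w)|\le2c\varepsilon(\|M_uz\|+\|N_uw\|).\tag{11}$$
On the other hand, by continuity,
$$|(V_uz\mid w)|\le p_x(\pi)(\|M_uz\|+\|N_uw\|)+o(1)$$
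as $u\to x$, uniformly in $z,w$. Since $p_x(\pi)<2c\varepsilon$, for $u$ near $x$ inequality (11) also holds whenever $\|M_uz\|>c\varepsilon/C$. As $q$ is upper semicontinuous, $r(u,\pi)\le2c\varepsilon$ for $u$ near $x$.

*Step 3: condition (3) holds.* Let $r(x,\pi)<s$ and $\varepsilon>0$, and write $M=M_x$, $N=N_x$. Lemma 7 provides $(G_1,J_1)$ within $s$ of $\pi$ with $q_x(G_1,J_1)<\varepsilon$. Since $p_x(G_1,J_1)<2s$, Lemma 1 gives
$$V:=NG_1-J_1^*M=BM+NA,\qquad\|A\|,\|B\|\le2s.$$
For $\lambda>0$, let $\bar M:=\tau_\lambda(M)$, $\bar N:=\tau_\lambda(N)$ and
$$G_2:=G_1-\bar NA\bar M,\qquad J_2:=J_1+\bar MB^*\bar N.$$
This pair is within $3s$ of $\pi$. For a unit vector $z\in\ker g(u)$ one has $\|\bar Mz\|\le\lambda\|M_x-M_u\|$, and similarly for $\bar N$ on $\ker h(u)$. Hence $q_x(G_2,J_2)=q_x(G_1,J_1)<\varepsilon$. Moreover,
$$NG_2-J_2^*M=V-\bar NV\bar M=V(I-\bar M)+(I-\bar N)V\bar M.$$
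The contractions $\bar M$ and $I-\bar M$ commute with $M$, and $\|M(I-\bar M)\|\le1/\lambda$. The same is true for $N$. Since $V$ satisfies (9) with a constant $C$ independent of $\lambda$, we get
$$p_x(G_2,J_2)\le2c\varepsilon+2C/\lambda.$$
Taking $\varepsilon$ small and then $\lambda$ large proves (3).

Lemma 3 now applies on a neighborhood of $a$ in $F$, with $s_0=1/24$. It yields continuous maps $G,J$, with values within $1/3$ of $I$, such that $N_uG(u)=J(u)^*M_u$. By Lemma 2, $M_u$ and $N_u$ are congruent through a continuous factor. By Step 1, so are $g(u)$ and $h(u)$. □

Surjectivity of the derivative is only needed at the bottom of the spectrum.

**Definition 10.** A map $g:U\to\mathcal S(Z)$ of class $C^1$ is *nondegenerate* at a point $a$ with $g(a)\succeq0$ if, for some $\theta>0$, the map $v\mapsto P_Y(g'(a)v)P_Y^*$ sends $X$ onto $\mathcal S(Y)$. Here $Y$ is the spectral subspace of $g(a)$ for $[0,\theta]$, and $P_Y\in L(Z,Y)$ is the orthogonal projector.

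The property is inherited by smaller values of $\theta$. When $g(a)$ has closed range one can take $Y=\ker g(a)$. In finite dimensions this is the usual transversality condition of semidefinite programming [1, 14].

**Theorem 11.** *Let $U$ be an open subset of a Banach space, and let $g:U\to\mathcal S(Z)$ and $h:U\to\mathcal S(Z')$ be of class $C^1$. Suppose the constraints $g(x)\succeq0$ and $h(x)\succeq0$ have the same solution set $F$, and that $g$ and $h$ are nondegenerate at $a\in F$. Let $W$ be an infinite dimensional Hilbert space whose dimension is at least those of $Z$ and $Z'$.*

*Then there is a continuous map $G$, from a neighborhood of $a$ in $F$ into the set of isomorphisms of $W\oplus Z$ onto $W\oplus Z'$, such that*
$$I_W\oplus g(x)=G(x)^*\,(I_W\oplus h(x))\,G(x).\tag{12}$$
*If $Z$ and $Z'$ have the same finite dimension, the conclusion also holds with $W=\{0\}$.*

*Proof.* With $Y$ as in Definition 10, decompose $g$ along $Y^\perp\oplus Y$ and take its Schur complement, as in [10]:
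$$g=\begin{pmatrix}A&B\\B^*&C\end{pmatrix},\qquad g_0:=C-B^*A^{-1}B.$$
This makes sense near $a$, as $A(a)\succeq\theta I$. Since $B(a)=0$, the derivative $g_0'(a)=C'(a)$ is onto. Furthermore,
$$g=K^*(I_{Y^\perp}\oplus g_0)K,\qquad K:=\begin{pmatrix}A^{1/2}&A^{-1/2}B\\0&I\end{pmatrix}.$$
Define $Y'$ and $h_0$ in the same way. As $W\oplus Y^\perp$ and $W\oplus Y'^\perp$ are isometric to $W$, it suffices to prove (12) for $g_0$ and $h_0$.

We introduce additional variables $R,R'\in\mathcal S(W)$ near $I_W$, $S\in L(Y,W)$ and $S'\in L(Y',W)$, and set
$$\hat g:=\begin{pmatrix}R&S\\S^*&g_0(x)+S^*R^{-1}S\end{pmatrix},\qquad\hat h:=\begin{pmatrix}R'&S'\\S'^*&h_0(x)+S'^*R'^{-1}S'\end{pmatrix}.$$
As functions of $(x,R,S,R',S')$, both have surjective derivatives at $(a,I,0,I,0)$. Their values are congruent to $I_W\oplus g_0(x)$ and $I_W\oplus h_0(x)$ respectively. So they define the same feasible set, and both have rank $\dim W$ everywhere. We apply Proposition 9 and restrict the resulting map to the points $(x,I,0,I,0)$.

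In the finite dimensional case, take $Y=\ker g(a)$ and $Y'=\ker h(a)$, so that $g_0(a)=0$ and $h_0(a)=0$. Proposition 4 at $a$ gives $\dim Y=\dim Y'$. At the nearby points of $F$ it then shows that $g_0$ and $h_0$ have equal ranks. Thus Proposition 9 applies directly to $g_0$ and $h_0$, and we conclude since $\dim Y^\perp=\dim Y'^\perp$. □

**Example.** On $X=\mathbb R$, let $g(x)=x$ and $h(x)=x(1+|x|^{1/2})$. The scalar factor is $G(x)=\pm(1+\sqrt x)^{-1/2}$, which is not differentiable at $0$. On the other hand, $g$ and $x\mapsto\operatorname{diag}(x,x)$ define the same set and both satisfy Robinson's qualification condition, but their kernels at $0$ have different dimensions. So that condition cannot replace nondegeneracy.

Let us turn to the problem of minimizing a differentiable function $f$ on $F$. Up to a sign convention, its multipliers at $a$ for the description $g$ are the elements $y\in\Lambda(g(a))$ such that $f'(a)=y\circ g'(a)$.

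**Corollary 12.** *Under the assumptions of Theorem 11, let $K:=P_{Z'}G(a)P_Z^*$. The formula $y'(V):=y(K^*VK)$ defines a bijection of $\Lambda(g(a))$ onto $\Lambda(h(a))$ such that $y'\circ h'(a)=y\circ g'(a)$. Hence, for every differentiable objective, it is a bijection between the multipliers of the two descriptions.*

*Proof.* The elements of $\Lambda(I_W\oplus g(a))$ are positive and vanish at $I_W\oplus0$. So they are the functionals $V\mapsto y(P_ZVP_Z^*)$ with $y\in\Lambda(g(a))$, and similarly for $h$. We may thus argue as if $W=\{0\}$, in which case bijectivity is clear.

For $x\in F$ near $a$, (12) and the positivity of $h(a)$ give
$$y(g(x)-g(a))\ge y\big(G(x)^*(h(x)-h(a))G(x)\big).$$
Hence $y(g'(a)v)\ge y'(h'(a)v)$ for $v\in T(F,a)$. Interchanging $g$ and $h$ gives equality. Finally, $T(F,a)$ has nonempty interior, since it contains every $v$ for which $g_0'(a)v$ is positive and invertible. □

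## 5. CORNERS AND DIFFEOMORPHISMS OF THE CONE $\mathcal S_+$

Given $M,N\in\mathcal S_+(Z)$, we say that the corners of $\mathcal S_+$ at $M$ and $N$ are *$C^k$-equivalent* if there is a $C^k$-diffeomorphism $\varphi:U\to U'$ between open neighborhoods of $M$ and $N$ in $\mathcal S$ such that $\varphi(M)=N$ and $\varphi(U\cap\mathcal S_+)=U'\cap\mathcal S_+$.

**Remark.** A conical chart is asserted at every point in [10, Proposition 4], but its construction uses the closedness of the range, and that restriction is necessary. Indeed, suppose a $C^1$ chart $\psi$ with $\psi(M)=0$ takes $\mathcal S_+$ locally onto a closed convex cone. For small $V\in T(\mathcal S_+,M)$, the point $\psi^{-1}(\psi'(M)V)$ lies in $\mathcal S_+$, so $d(M+V,\mathcal S_+)=o(\|V\|)$. If $\lambda>0$ is in the spectrum of $M$, the operator $V:=-2\min(M,\lambda)$ given by functional calculus is tangent, with $\|V\|=2\lambda$ and $d(M+V,\mathcal S_+)\ge\lambda$. So such numbers $\lambda$ cannot accumulate at $0$.

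The corners at operators with nonclosed range therefore call for other invariants. Let $m_M(s,t)\in\mathbb N\cup\{\infty\}$ be the dimension of the spectral subspace of $M$ for $(s,t]$. The next lemma is of a classical type [4, 5].

**Lemma 13.** *Let $M,N\in\mathcal S_+$ be such that $I_W\oplus M$ and $I_W\oplus N$ are congruent. Then $\dim\ker M=\dim\ker N$, and there is $\gamma>1$ such that, for $0<s<t<1/\gamma$,*
$$m_M(s,t)\le m_N(s/\gamma,\gamma t),\qquad m_N(s,t)\le m_M(s/\gamma,\gamma t).$$

*Proof.* Identity blocks affect neither the kernels nor these intervals, so we may suppose $M=G^*NG$. Take $\gamma>(\|G\|+\|G^{-1}\|)^2$.

If the first inequality fails, there is a unit vector $z$ in the spectral subspace of $M$ for $(s,t]$ with $Gz=u+v$, where $u$ and $v$ lie in the spectral subspaces of $N$ for $[0,s/\gamma]$ and $(\gamma t,\infty)$. Let $P$ be the spectral projector of $M$ for $(s,\infty)$. Then
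$$\gamma t\|v\|^2\le(Mz\mid z)\le t,\qquad s\|PG^{-1}u\|^2\le(Nu\mid u)\le\frac s\gamma\|G\|^2.$$
Hence $1=\|Pz\|\le\gamma^{-1/2}(\|G\|+\|G^{-1}\|)<1$, which is absurd. The second inequality is obtained symmetrically. □

We write $I_k$ for the identity of $\mathbb R^k$.

**Theorem 14.** *Let $Z$ be separable and infinite dimensional. For $M,N\in\mathcal S_+(Z)$, the following assertions are equivalent:*

(a) *the corners of $\mathcal S_+$ at $M$ and $N$ are $C^1$-equivalent;*

(b) *they are $C^\infty$-equivalent;*

(c) *either $M$ and $N$ are congruent, or both are compact and nonzero and $I_k\oplus M$ is congruent to $I_l\oplus N$ for some integers $k,l\ge0$.*

*Proof.* (c)⇒(b). A congruence is a linear isomorphism between the cones. So it suffices to compare the corners at $M$ and at $I_k\oplus M$ when $M$ is compact and nonzero. Then $M$ is congruent to $I_1\oplus M_1$, with $M_1\in\mathcal S_+(Y)$ and $Y$ infinite dimensional. Penot's chart
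$$(A,B,C)\mapsto(A-I_j,\ B,\ C-B^*A^{-1}B)$$
takes the positive cone around $I_j\oplus M_1$ onto $E_j\times\mathcal S_+(Y)$ around $(0,M_1)$, where $E_j:=\mathcal S(\mathbb R^j)\times L(Y,\mathbb R^j)$. For all $j\ge1$, the Banach space $E_j$ is isomorphic to $Y$. Taking $j=1$ and $j=k+1$ gives the required diffeomorphism.

(b)⇒(a) is obvious.

(a)⇒(c). Let $\varphi$ realize the equivalence. Theorem 11, applied to the identity map and $\varphi$, shows that $I_Z\oplus M$ and $I_Z\oplus N$ are congruent.

For $R\in\mathcal S_+$, let $\mathcal L(R)$ be the largest linear subspace of $T(\mathcal S_+,R)$. For $R\in U\cap\mathcal S_+$, the isomorphism $\varphi'(R)$ maps $\mathcal L(R)$ onto $\mathcal L(\varphi(R))$. Since $R\in\mathcal L(R)$, one has $\mathcal L(R)=\{0\}$ exactly when $R=0$.

If $R$ has finite rank $j$, the elements of $\mathcal L(R)$ have zero compression to $\ker R$. Thus $\mathcal L(R)$ embeds as a closed subspace of $\mathcal S(\mathbb R^j)\times(\ker R)^j$ and is reflexive. If $R$ has infinite rank, we note that $\mathcal L(R)$ is closed and contains $RVR$ for all $V\in\mathcal S$. It therefore contains all compact symmetric operators on the closure of the range of $R$, hence a copy of $c_0$, and it is not reflexive.

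So $\varphi$ and $\varphi^{-1}$ preserve finiteness of the rank on $\mathcal S_+$ and, by continuity, compactness. Consequently $M$ and $N$ are both zero, or both noncompact, or both compact and nonzero.

If $M$ is not compact, it is invertible on some infinite dimensional spectral subspace, so it is congruent to $I_Z\oplus M$. The same holds for $N$, and $M$ and $N$ are congruent.

Suppose finally that $M$ and $N$ are compact and nonzero. Let $n_M(s)$ be the number of eigenvalues of $M$ greater than $s$, counted with multiplicities. With $\gamma$ as in Lemma 13, we claim that
$$n_M(s)-n_N(s/\gamma)\le n_M(t)-n_N(\gamma t)\qquad\forall s,t\in(0,1/\gamma).$$
For $s<t$, this is the first inequality of the lemma. For $t\le s\le\gamma^2t$, it follows from the monotonicity of $n_M$ and $n_N$. For $s>\gamma^2t$, it is the second inequality of the lemma applied to $(\gamma t,s/\gamma]$.

Thus some integer $l-k$, with $k,l\ge0$, lies between the supremum of the left-hand side and the infimum of the right-hand side. The operators $M':=I_k\oplus M$ and $N':=I_l\oplus N$ then satisfy
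$$n_{N'}(\gamma s)\le n_{M'}(s)\le n_{N'}(s/\gamma)\qquad\forall s\in(0,1/\gamma).$$
So they have the same rank, and the ratios of their positive eigenvalues, taken in decreasing order, are bounded above and bounded away from $0$. Their kernels have the same dimension. Matching and rescaling their eigenvectors yields a congruence. □

**Example.** On $\ell^2$, let $M_\alpha:=\operatorname{diag}(n^{-\alpha})$ for $\alpha>0$. For all $\alpha,\beta,\varepsilon>0$ there is $C$ with $M_\beta\preceq\varepsilon I+CM_\alpha$. Hence $\Lambda(M_\alpha)$, and with it $T(\mathcal S_+,M_\alpha)$, does not depend on $\alpha$. However, congruent compact positive operators have comparable eigenvalues, by the min-max principle. By Theorem 14, the corners at the points $M_\alpha$ are pairwise inequivalent. Thus a continuum of different corners share the same tangent cone.

For a diffeomorphism of the whole cone, the identity blocks disappear and the factor can be chosen globally.

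**Theorem 15.** *Let $Z$ be any real Hilbert space. Let $\varphi$ be a $C^1$-diffeomorphism between two open neighborhoods of $\mathcal S_+$ in $\mathcal S$, with $\varphi(\mathcal S_+)=\mathcal S_+$. Then there is a continuous map $G$ from $\mathcal S_+$ into the group of invertible operators of $Z$ such that*
$$\varphi(M)=G(M)^*MG(M)\qquad\forall M\in\mathcal S_+.$$

*Proof.* The origin is the only point at which the tangent cone contains no line, so $\varphi(0)=0$. Proposition 4, applied to the identity map and $\varphi$, gives isomorphisms $\Gamma_M:\ker M\to\ker\varphi(M)$ with $\omega_{\Gamma_Mz}=\omega_z\circ\varphi'(M)^{-1}$.

Fix $M\in\mathcal S_+$ and set $Y_t:=\Gamma_{tM}(\ker M)$ for $t\in[0,1]$. By (1), for $z\in\ker M$,
$$\min_\pm\|\Gamma_{tM}z\pm\Gamma_{sM}z\|^2\le\|\varphi'(tM)^{-1}-\varphi'(sM)^{-1}\|\,\|z\|^2.$$
The norms $\|\Gamma_{tM}^{-1}\|$ being bounded, the orthogonal projector onto $Y_t$ is norm continuous in $t$. Hence $\dim Y_t^\perp$ is constant. Now $Y_1=\ker\varphi(M)$, while $Y_0$ is the image of $\ker M$ under the automorphism $\Gamma_0$ of $Z$. So $\varphi$ preserves rank. By Proposition 9, near each point of $\mathcal S_+$ one has $\varphi(M)=H(M)^*MH(M)$, with $H$ continuous and invertible.

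It remains to patch these factors, as in the proof of the homotopy invariance of fiber bundles. Set $\varphi_t(M):=t^{-1}\varphi(tM)$ for $t\in(0,1]$, and $\varphi_0:=\varphi'(0)$. Near each point of $[0,1]\times\mathcal S_+$ we have
$$\varphi_t(M)=K(t,M)^*MK(t,M),\tag{13}$$
where $K(t,M):=H(tM)$ for a local factor $H$. In particular, $\varphi_0(M)=H_0^*MH_0$ for a fixed invertible $H_0$.

By compactness, each $M_0\in\mathcal S_+$ has an open neighborhood $O$ in $\mathcal S_+$ for which (13) has continuous invertible solutions $K_j$ on $[t_{j-1},t_j]\times O$, for some finite subdivision $(t_j)$ of $[0,1]$. The operator
$$S_j:=K_j(t_j,M)K_{j+1}(t_j,M)^{-1}$$
satisfies $S_j^*MS_j=M$. Replacing successively $K_{j+1}$ with $S_jK_{j+1}$, we get a continuous solution $K_O$ on $[0,1]\times O$.

Let $(\rho_i)$ be a locally finite partition of unity on $\mathcal S_+$, indexed by a totally ordered set, with supports in such neighborhoods $O_i$. Put $\sigma_i:=\sum_{j<i}\rho_j$ and
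$$L_i(M):=K_{O_i}(\sigma_i(M),M)^{-1}\,K_{O_i}(\sigma_i(M)+\rho_i(M),M)$$
on $O_i$, with $L_i(M):=I$ elsewhere. The map $L_i$ is continuous, equals $I$ where $\rho_i$ vanishes, and satisfies
$$L_i(M)^*\varphi_{\sigma_i(M)}(M)L_i(M)=\varphi_{\sigma_i(M)+\rho_i(M)}(M).$$
The product $L(M)$ of the $L_i(M)$, taken in increasing order from left to right, is locally finite, hence continuous. It satisfies $L(M)^*\varphi_0(M)L(M)=\varphi(M)$. We take $G(M):=H_0L(M)$. □

**Question.** We do not know whether the factor in Theorem 11 can be taken of class $C^k$ when $g$ and $h$ are of class $C^{k+1}$, $k\ge1$.

**Conclusion.** Near a point of nondegeneracy, the feasible set of a $C^1$ operator inequality determines that inequality on the set, up to identity blocks and a continuous congruence. In particular, the dimension of the kernel of the constraint operator, and the distribution of its spectrum near $0$ up to a dilation, are invariants of the feasible set. When the range is closed only the first invariant is present, and the reduction of [1, 10] applies. When it is not closed, no nondegenerate semidefinite reformulation can remove the second one.
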